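# Optimal Convergence Rates for Decentralized Optimization with Quantized Decision Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes a sum of smooth and strongly convex functions. The only message an agent may send is its current decision variable, passed through a fixed unbiased quantizer. In this model the QDGD method of Reisizadeh et al. has mean squared error $O(T^{-\delta})$ with $\delta<1/2$, and the best later guarantee we know of is $O(1/t)$. We show that the optimal rate under randomized rounding is strictly faster: it is $1/(t\log\log t)$, and $1/(t\log t)$ when the Hessians are Lipschitz. For arbitrary quantizers of variance $\sigma^2$ we give an explicit bound that is free of the spectral gap. If the objectives are twice differentiable at the solution, the error per agent is eventually below $2\sigma^2/t$ for every network and condition number, and the constant $2$ cannot be lowered below $1-1/n$.

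## I. Introduction

Sensor networks, multi-agent controllers and distributed learning systems often minimize a sum of functions held by different nodes. Communication tends to be the scarce resource, so nodes quantize what they send. The simplest design applies one fixed quantizer to each node's decision variable. Its difficulty is that the quantization noise does not decay as the iterates converge.

Reisizadeh, Mokhtari, Hassani and Pedarsani [1] proved that exact convergence is nevertheless possible. Their QDGD method has mean squared error $O(T^{-\delta})$ for any $\delta<1/2$, with a constant quadratic in the condition number $\kappa$ and in the inverse spectral gap. Related two-time-scale methods [2], [3] reach $t^{-1/2}$ up to logarithms, and a gradient tracking method for noisy messages reaches $t^{-1+\epsilon}$ [4]. Under randomized rounding, Dutta and Doan [5] obtain $O(1/t)$ when the local functions share a minimizer. The closest result is that of Sarkar et al. [6], who obtain $C/t$ for large $t$ without that condition. Their analysis depends on the Laplacian spectrum. It also covers noisy gradients and some nonconvex objectives, which we do not treat.

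Linear convergence is known when nodes may quantize differences or shrink the quantization grid [7]–[9]. That is a different communication model. We keep the model of [1], [5], [6], in which every transmitted vector is a decision variable whose error is counted.

Our results on the mean squared error per node are as follows. The lower bounds hold for all algorithms and on every connected graph.

| Quantizer | Objectives | Upper bound | Lower bound |
|---|---|---|---|
| Rounding | smooth, strongly convex | $O(1/(t\log\log t))$ | same order |
| Rounding | also Lipschitz Hessians | $O(1/(t\log t))$ | same order |
| Variance $\sigma^2$ | smooth, strongly convex | $O(\sqrt\kappa\log(n\kappa))\,\sigma^2/t$ | $(1-1/n)\sigma^2/t$ |
| Variance $\sigma^2$ | also twice differentiable at the solution | $2\sigma^2/t$ | $(1-1/n)\sigma^2/t$ |

We also characterize how the accuracy of the final output trades off against that of the transmitted iterates. For example, the iterates can keep the $O(t^{-\delta})$ accuracy of QDGD while the output has error $\exp(-\Omega(T^{1-\delta}))$.

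Our algorithms signal through deliberate perturbations of the decisions, an idea that goes back to Witsenhausen [10]. We use the feedback code of Elias and Schalkwijk–Kailath [11], the median trick [12], Nesterov's method [13] on a spanning tree as in [14], and communication by pulse timing [15], [16]. One lower bound uses protocol simulation by rejection sampling [17] and round elimination [18], [19]. Round elimination was applied to curve intersection in [20].

**Notation.** The Euclidean norm is $\|\cdot\|$, and $|X|_k=(\mathbb E\|X\|^k)^{1/k}$. Logarithms are natural, and $\mathbf e_l$ is the $l$th unit vector.

**Paper Organization.** Section II fixes the model and Section III describes the basic algorithm. Section IV treats general quantizers, Section V treats rounding, and Section VI concludes. Deferred proofs are in the appendices.

## II. Problem Formulation

Let $n\ge2$ nodes form a connected undirected graph. Node $i$ holds $f_i:\mathbb R^p\to\mathbb R$, and the goal is to find the minimizer $x^*$ of $f=\frac1n\sum_i f_i$.

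An algorithm is *admissible* if it has the following form. In round $t=0,1,\dots$, node $i$ computes a decision variable $x_{i,t}$ and a private estimate $y_{i,t}$. They may depend on $f_i$, on earlier messages of node $i$ and its neighbors, and on a shared random seed. The node then broadcasts $z_{i,t}=Q(x_{i,t})$ to its neighbors and sends nothing else. The quantizer $Q$ never changes and uses fresh randomness at each call. The graph and the constants in the assumptions are known.

We write $\mathbf x_t,\mathbf y_t$ for the stacked vectors and $\mathbf x^*$ for $n$ copies of $x^*$. Set
$$\varepsilon_t=\mathbb E\|\mathbf x_t-\mathbf x^*\|^2,\qquad \xi_{i,t}=z_{i,t}-x_{i,t}.$$
The analysis in [1] bounds $\varepsilon_T$ at a horizon $T$ chosen in advance. We bound $\varepsilon_t$ along a single run. If a horizon is given, the nodes may also output $\mathbf y_T$ as their last decision.

## III. The Signalling Algorithm

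Fix a spanning tree rooted at node $1$. Let $\mathcal C_i$ be the children of $i$ and $\mathcal S_i$ its subtree, including $i$. With $L$ the smoothness constant, define
$$M=n-1+\#\{i:\mathcal C_i\ne\emptyset\}\le 2n-2,\qquad \phi_i=\frac{\nabla f_i}{nL},\qquad \Phi_i=\sum_{j\in\mathcal S_i}\phi_j .$$
A *schedule* is a deterministic sequence $v_t\in(0,1]$ with infinite sum. It sets the size of the perturbation in round $t$. Put $\bar v=\sup_tv_t$ and $V_t=\sum_{t'<t}\log(1+v_{t'})$.

The first procedure conveys a vector $u$ from node $j$ to some of its neighbors. The sender and receivers share a guess $m$ of $u$ and a baseline $b$. The scales $r\ge s>0$ are deterministic.

**Algorithm 1: $\mathrm{Send}(u,m,b;r,s)$**

1. Set $P=r^2$. While $P>s^2$, use the next round $t$ to play $x_{j,t}=b+\sqrt{v_t/P}\,(u-m)$. The sender and receivers then update
$$m\leftarrow m+\frac{\sqrt{v_tP}}{1+v_t}(z_{j,t}-b),\qquad P\leftarrow \frac P{1+v_t}.$$
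2. For $l=1,2,3$, take the shortest block of subsequent rounds with $\sum v_t\ge1$. Play $x_{j,t}=b+\sqrt{v_t}\,(u-m)/s$ in this block and form
$$\hat u_l=m+s\,\frac{\sum\sqrt{v_t}\,(z_{j,t}-b)}{\sum v_t}.$$
3. Return the coordinatewise median $\hat u$ of $\hat u_1,\hat u_2,\hat u_3$.

Calls are made one at a time, and their durations are known in advance. A node that is not sending plays its current estimate $y_i$. With $\mu$ the strong convexity constant, let
$$\kappa=L/\mu,\quad q=\kappa^{-1/2},\quad \rho=1-q/4,\quad r_k=\rho^k\sqrt{\bar v/n},\quad s_k=r_k/(42\kappa M).$$

**Algorithm 2: signalling gradient method.** Start from $c_0=w_0=y_i=m_i=0$. In sweep $k=0,1,\dots$:

1. The root sets $y_1=a_k:=(c_k+qw_k)/(1+q)$.
2. From the top down, each node $j$ with children makes one call, and all $i\in\mathcal C_j$ set $y_i\leftarrow\mathrm{Send}(y_j,y_i,y_i;r_k,s_k)$.
3. From the bottom up, node $i$ forms $u_i=\phi_i(y_i)+\sum_{j\in\mathcal C_i}m_j$. If $i\ne1$, it and its parent set $m_i\leftarrow\mathrm{Send}(u_i,m_i,y_i;r_k,s_k)$. The root sets $m_1=u_1$.
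4. The root sets $c_{k+1}=a_k-m_1$ and $w_{k+1}=(1-q)w_k+qa_k-m_1/q$.

**Remark 1.** Siblings hear the same broadcast, and a sender knows its own messages. Hence siblings hold the same $y_i$ and their parent knows it, as the calls require.

**Example 1 (Randomized rounding).** Round each coordinate independently to one of its two neighbors in $\gamma\mathbb Z$, with the probabilities that preserve the mean. This is the quantizer of [1, Example 1], [5] and [6], taken with unlimited range. Its variance is at most $p\gamma^2/4$, and its error never exceeds $\gamma\sqrt p$.

## IV. Convergence Analysis

We use the assumptions of [1], except that no mixing matrix is needed.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex.

**Assumption 3.** For all $x$, $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le\sigma^2$, where $\sigma>0$.

As in [1], let $D^2=2L\sum_i(f_i(0)-\min f_i)$.

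**Theorem 1.** *Let Assumptions 1–3 hold, and set $K=4M\sqrt\kappa\log(3000\kappa n)$ and $\Delta=10D/\sqrt{\mu L}+\sigma\sqrt{\bar v}$. For every schedule and every $t\ge0$, Algorithm 2 satisfies*
$$\sqrt{\varepsilon_t}\le\sigma\sqrt{v_t}+\Delta e^{-V_t/(2K)},\qquad |\mathbf y_t-\mathbf x^*|_2\le\Delta e^{-V_t/(2K)}.\tag{1}$$

The choice $v_t=2K/(t+2K)$ gives $V_t\ge2K\log(1+t/(4K))$, and therefore
$$\sqrt{\varepsilon_t}\le\sigma\sqrt{2K/t}+4K\Delta/t .$$
The leading term involves neither the spectral gap nor $D$.

The choice $v_t=(t+1)^{-\delta}$ with $0<\delta<1$ gives $\varepsilon_t=O(t^{-\delta})$ together with
$$\mathbb E\|\mathbf y_T-\mathbf x^*\|^2\le\Delta^2\exp\big(-T^{1-\delta}/(2K)\big).$$

### A. Proof of Theorem 1

The first lemma describes one call, and the second describes one sweep.

**Lemma 1.** *Under Assumption 3, a call of Algorithm 1 with initial guess $m$ has the following properties.*

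*(a) It increases $V_t$ by at most $2\log(r/s)+7$.*

*(b) Conditionally on the history before the call, $|\hat u-u|_2$ and $|\hat u-u|_4$ are at most $2\sigma s$.*

*(c) In each of its rounds, $|x_{j,t}-b|_2\le\sqrt{v_t}\max\{\sigma,|u-m|_2/r\}$.*

*Proof.* See Appendix A.

**Lemma 2.** *Let $B=D\sqrt{2/(n\mu L)}$ and $A_k=B\rho^{2k}+\sigma r_k/3$. The values computed in sweep $k$ satisfy*
$$|y_i-x^*|_2,\quad |u_i-\Phi_i(x^*)|_2,\quad |m_i-\Phi_i(x^*)|_2\ \le A_k .$$
*The values of $y_i$ and $m_i$ held at the start of that sweep satisfy the same bounds with $2A_k$.*

*Proof.* See Appendix B.

Let round $t$ belong to sweep $k$. By Lemma 2, the current call has $|u-m|_2\le3A_k$. By Lemma 1(c), the sender's perturbation has $|\cdot|_2$-norm at most $\sigma\sqrt{v_t}+3B\sqrt n\rho^k$. Every baseline and every estimate is within $2A_k$ of $x^*$. Only one node is perturbed, so
$$\sqrt{\varepsilon_t}\le\sigma\sqrt{v_t}+\rho^k\big(5B\sqrt n+\tfrac23\sigma\sqrt{\bar v}\big).$$
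The second term also bounds $|\mathbf y_t-\mathbf x^*|_2$.

A sweep consists of $M$ calls, so Lemma 1(a) gives
$$V_t\le(k+1)M\big(2\log(42\kappa M)+7\big)\le(k+1)qK/2 .$$
Hence $\rho^k\le e^{-qk/4}\le1.3\,e^{-V_t/(2K)}$, and (1) follows. ∎

### B. Quantizers with relative variance

**Corollary 1.** *Replace the variance bound in Assumption 3 by $\sigma^2+\eta^2\|x\|^2$, and suppose $\eta\sqrt{\bar v}\le1/4$. Then Theorem 1 holds with $\sigma$ replaced by $\tilde\sigma=2(\sigma+\eta\|x^*\|+10\eta D/\sqrt{\mu L})$.*

*Proof.* Algorithm 2 does not depend on $\sigma$. The proof of Theorem 1 uses only that the errors $\xi_{i,t}$ are conditionally centered and that $|\xi_{i,t}|_2\le\sigma$.

Suppose inductively that all errors before round $t$ have $|\cdot|_2$-norm at most $\tilde\sigma$. Later errors do not affect $\mathbf x_t$ or $\mathbf y_t$, so we may set them to zero and apply (1). This gives $|x_{i,t}|_2\le\|x^*\|+10D/\sqrt{\mu L}+2\tilde\sigma\sqrt{\bar v}$. Thus $|\xi_{i,t}|_2\le\sigma+\eta|x_{i,t}|_2\le\tilde\sigma$. ∎

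This covers the second class of quantizers in [1].

### C. The optimal constant

One more derivative, at a single point, removes the condition number and the logarithm from $K$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let each $\nabla f_i$ be differentiable at $x^*$. For every $K>M$ and every schedule, some admissible algorithm satisfies (1) for all $t\ge t_0$, with a suitable constant $\Delta$. Consequently, for every $c>M$, some admissible algorithm has*
$$\varepsilon_t\le c\sigma^2/t\quad\text{for all large }t .$$
*The constants and thresholds are uniform over quantizers, and over instances with a common bound on $\|x^*\|$ and a common modulus of differentiability.*

*Proof.* See Appendix C.

For the converse, let $\mathcal F_0$ consist of the instances $f_i(x)=\frac12\|x-\theta_i\|^2$ with $\theta_i\in[\frac14,\frac34]^p$. We use the noise model from the quadratic experiments of [1].

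**Theorem 3.** *Let $Q(x)=x+\mathcal N(0,\frac{\sigma^2}pI)$, and average over a uniformly random instance in $\mathcal F_0$. Every admissible algorithm satisfies*
$$\mathbb E\|\mathbf y_T-\mathbf x^*\|^2\ge\frac p{140}\exp\Big(-\frac{\sum_{t<T}\varepsilon_t}{(n-1)\sigma^2}\Big).\tag{2}$$
*If all $\varepsilon_t$ are finite, then $\limsup_t t\varepsilon_t\ge(n-1)\sigma^2$.*

*Proof.* See Appendix D.

The optimal constant thus lies between $n-1$ and $M\le2(n-1)$. The ratio of these bounds tends to one on graphs with a connected dominating set of size $o(n)$. For $v_t=(t+1)^{-\delta}$, Theorem 2 gives $\sum_{t<T}\varepsilon_t\le(1+o(1))\sigma^2V_T$. By (2), the exponent of the output error is then optimal within the same ratio.

## V. Optimal Rates for Rounding Quantizers

Theorem 3 concerns the worst quantizer allowed by Assumption 3. When the error is bounded, as in Example 1, the rate $1/t$ can be beaten.

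**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\|Q(x)-x\|\le\bar\sigma$ always, and let a bound $R\ge\max_i\|\nabla f_i(0)\|/\mu$ be known.*

*(i) Some admissible algorithm has $\varepsilon_t=O(1/(t\log\log t))$.*

*(ii) If the Hessians are Lipschitz with a known constant, some admissible algorithm has $\varepsilon_t=O(1/(t\log t))$.*

*The implied constants depend only on $n$, $p$ and the constants named in the hypotheses.*

*Proof.* All nodes keep a common point $a$, initially $0$, which is within $R$ of $x^*$. A node plays either $a$ or the *pulse* $a+3\bar\sigma\mathbf e_1$. Its neighbors detect a pulse without error by testing whether $\|z-a\|>\bar\sigma$.

*Refining the common point.* Suppose $\|a-x^*\|\le r$ and $N\ge2$. We describe how to reach accuracy $r/N$ with one upward and one downward pass of bit strings.

For (i), take an $r/(3\kappa N)$-net of the ball of radius $r$ about $a$, with $O(N^p)$ points. Each node rounds the values of $\phi_i$ on the net to a common lattice, with error at most $r/(3\kappa nN)$. These integer tables are added exactly along the tree. In any partial sum, all entries are within $O(N)$ lattice steps of the first. A table therefore takes $O(\log(2+N/r)+N^p\log N)$ bits.

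The root sends down the index of the entry of least norm. Since $\Phi_1$ is $1$-Lipschitz and vanishes at $x^*$, the selected point has $\|\Phi_1\|\le r/(\kappa N)$. By strong convexity it is within $r/N$ of $x^*$.

For (ii), add the gradients and Hessians at $a$ along the tree, each rounded to accuracy $r^2$. The root takes a Newton step and sends down the result, rounded to accuracy $r^2$. For small $r$ the new error is $O(r^2)\le r^{3/2}$, and each message has $O(\log(1/r))$ bits.

Put $N(\tau)=(\log\tau)^{1/(2p)}$ in case (i) and $N(\tau)=\sqrt\tau$ in case (ii). For large $\tau$, accuracy $1/\tau$ can thus be improved to $1/(N\tau)$ with $O(\log\tau)$ bits in total. Equivalently, it takes a constant number $m$ of symbols from an alphabet of size $\lfloor\tau\rfloor$.

*Sending a symbol with one pulse.* Perform this refinement during the rounds $\tau\le t<N\tau$. Divide them into $m$ slots $[\tau N^{j/m},\tau N^{(j+1)/m})$. In each slot take probability weights $\pi_t\propto1/t$. For large $\tau$,
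$$\pi_t\le\frac{2m}{t\log N}\le\frac1\tau .$$
Partition $\mathbb R/\mathbb Z$ into half-open arcs of lengths $\pi_t$, and let the shared seed $U$ be uniform on $\mathbb R/\mathbb Z$. To send the symbol $w$, pulse in the round whose arc contains $U+w/\lfloor\tau\rfloor$.

An arc contains at most one such point, so decoding is exact. The symbols therefore do not depend on $U$, and round $t$ carries a pulse with probability $\pi_t$. Hence
$$\varepsilon_t\le\frac{2n}{\tau^2}+\frac{36m\bar\sigma^2}{t\log N}.$$
Since $t\le\tau^{3/2}$, the first term is $O(t^{-4/3})$. The second has the claimed order. At the end of these rounds all nodes adopt the new point, and we repeat with $\tau\leftarrow N\tau$.

*Initialization.* Before a large time $\tau_0$, send one bit per round by pulsing or not. Repeating the first refinement with $N=2$ reaches accuracy $1/\tau_0$ in $O(\log^2\tau_0)\le\tau_0$ rounds. ∎

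The quantizer inputs in this proof have norm at most $2R+3\bar\sigma$, so a finite range suffices. The decision variables converge in mean square only, because pulses never cease. The common point converges surely.

Both rates are optimal. Let $\mathcal F_1$ consist of all instances with $\mu=\frac12$, $L=\frac32$ and $\|\nabla f_i(0)\|\le\sqrt p$.

**Theorem 5.** *Let $Q$ be randomized rounding with $\gamma=1$, and fix any $p$ and any connected graph.*

*(i) No admissible algorithm has $\sup_{\mathcal F_1}\varepsilon_t$ finite for all $t$ and $o(1/(t\log\log t))$.*

*(ii) No admissible algorithm has $\sup_{\mathcal F_0}\varepsilon_t$ finite for all $t$ and $o(1/(t\log t))$.*

*Proof.* See Appendix E.

## VI. Conclusion

We determined the optimal order of convergence when nodes exchange randomly rounded decision variables. For general unbiased quantizers and objectives twice differentiable at the solution, we determined the optimal constant within a factor of two.

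Theorem 1 is explicit at every round. Theorems 2 and 4 are asymptotic, and their thresholds may be very large. All our algorithms use exact gradients, a spanning tree and a synchronous schedule. It remains to be seen whether gossip methods can match them, and what the exact constant is on a given graph.

## Appendix A: Proof of Lemma 1

(a) Step 1 ends with $P>s^2/2$, so it adds at most $2\log(r/s)+\log2$ to $V_t$. Each of the three blocks has $\sum v_t<2$.

(b) The block error is $\zeta_l=\hat u_l-u=s\sum\sqrt{v_t}\,\xi_{j,t}/\sum v_t$. By orthogonality of martingale differences, its second moment given the past is at most $\sigma^2s^2$.

The median of three numbers is, in absolute value, at most the second largest of their absolute values. Summing over coordinates gives
$$\|\hat u-u\|^2\le\sum_{l<l'}\|\zeta_l\|\|\zeta_{l'}\|\le\sum_l\|\zeta_l\|^2 .$$
The second moment is thus at most $3\sigma^2s^2$. By successive conditioning, the fourth moment is at most $3\sum_{l<l'}\mathbb E\|\zeta_l\|^2\|\zeta_{l'}\|^2\le9\sigma^4s^4$.

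(c) In step 1, $d=u-m$ evolves as $d^+=(d-\sqrt{v_tP}\,\xi_{j,t})/(1+v_t)$. Therefore
$$\frac{|d^+|_2^2}{P^+}\le\frac{|d|_2^2/P+v_t\sigma^2}{1+v_t}.$$
So $|d|_2^2/P$ never exceeds the larger of $\sigma^2$ and its initial value. This proves the claim in step 1, and also in step 2, where $P\le s^2$. ∎

## Appendix B: Proof of Lemma 2

Let $N_k$ be the sum of $\|\hat u-u\|$ over the calls of sweep $k$, so that $|N_k|_2\le2M\sigma s_k$. Each $\phi_i$ is $1/n$-Lipschitz, and summing errors along the tree gives
$$\|y_i-a_k\|,\quad\|u_i-\Phi_i(a_k)\|,\quad\|m_i-\Phi_i(a_k)\|\ \le N_k.\tag{3}$$
Define $\Psi_k^2=\frac2\mu(f(c_k)-f(x^*))+\|w_k-x^*\|^2$. Then $\|a_k-x^*\|\le\Psi_k$.

We recall the standard estimate for an exact step, in which $m_1=g/L$ with $g=\nabla f(a_k)$. Put $d=(1-q)(w_k-x^*)+q(a_k-x^*)$. Then
$$f(c_{k+1})\le f(a_k)-\frac{\|g\|^2}{2L},\qquad \frac\mu2\|w_{k+1}-x^*\|^2=\frac\mu2\|d\|^2-q\langle g,d\rangle+\frac{\|g\|^2}{2L}.$$
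Add these and substitute $qd=(1-q)(a_k-c_k)+q(a_k-x^*)$. Convexity of $\|\cdot\|^2$ and strong convexity of $f$ give $\Psi_{k+1}^2\le(1-q)\Psi_k^2$.

By (3), the actual step moves $c_{k+1}$ by at most $N_k$ and $w_{k+1}$ by at most $\sqrt\kappa N_k$ from the exact one. The function $\sqrt{2(f-f(x^*))/\mu}$ is $\sqrt\kappa$-Lipschitz, because $\|\nabla f\|^2\le2L(f-f(x^*))$. Hence
$$\Psi_{k+1}\le(1-q/2)\Psi_k+\sqrt{2\kappa}\,N_k .$$
Since $1-q/2\le\rho^2$ and $\rho-(1-q/2)=q/4$, we obtain $|\Psi_k|_2\le\rho^{2k}\Psi_0+12\kappa M\sigma s_k$. Also $\Psi_0^2\le\frac4\mu(f(0)-f(x^*))\le B^2$. Thus $|\Psi_k+N_k|_2\le A_k$, and (3) proves the first claim.

The second claim follows for $k\ge1$ from $A_{k-1}\le\rho^{-2}A_k\le2A_k$. For $k=0$ it follows from $\|x^*\|\le B$ and $\|\Phi_i(x^*)\|\le D/(\sqrt nL)\le B$, where we used $\sum_j\|\nabla f_j(x^*)\|^2\le D^2$. ∎

## Appendix C: Proof of Theorem 2

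Here $C$ denotes constants that depend only on $n,p,\kappa$. In particular, they do not depend on the parameters $\alpha\in(0,1)$ and $\Lambda\ge1$, which are chosen below.

**The algorithm.** Let $J=1+\lceil\kappa\log(4\kappa)\rceil$, and call $k\ge1$ a Newton sweep if $J$ divides $k$. Redefine the scales by $s_0=s_1=1$, with $s_{k+1}=\alpha s_k$ in Newton sweeps and $s_{k+1}=s_k$ otherwise.

Each node holds an affine model $g_i$ of $\Phi_i$, which its parent also knows. All variables start at zero. Sweep $k\ge1$ has four steps, with baselines as in Algorithm 2.

1. The root sets $y_1=a_k$. The downward pass is run with scales $(\Lambda s_{k-1},s_k)$.
2. Node $i$ forms the matrix $\hat G_i$ with columns $k[\phi_i(y_i+\mathbf e_l/k)-\phi_i(y_i)]$. From the bottom up, each $i\neq1$ sends the columns of $\hat G_i+\sum_{j\in\mathcal C_i}H_j$. The guesses are the old columns of $H_i$, and the scales are $(\Lambda\alpha^2/\sigma,\alpha^2/\sigma)$. The results, projected onto the unit ball, are the new columns of $H_i$. The root obtains $H_1$ by projecting its own sum, in Frobenius norm, onto $\{H:\langle Hx,x\rangle\ge\|x\|^2/\kappa\ \forall x\}$.
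3. From the bottom up, node $i$ forms $u_i=\phi_i(y_i)+\sum_{j\in\mathcal C_i}g_j(y_i)$. It sends $u_i$ with scales $(\Lambda s_k,s_{k+1})$, the guess being its old model evaluated at the new $y_i$. Call the result $m_i$, with $m_1=u_1$. The new model is $g_i(x)=m_i+H_i(x-y_i)$.
4. The root computes $a_k-H_1^{-1}m_1$ in a Newton sweep and $a_k-m_1$ otherwise. It projects this point onto the ball of radius $k$ about $0$ to obtain $a_{k+1}$.

We consider only sweeps late enough that this ball contains $x^*$.

**Errors within a sweep.** Let $N_k^\downarrow,N_k^H,N_k^\uparrow$ be the sums of $\|\hat u-u\|$ in steps 1, 2 and 3. Put
$$N_k=N_k^\downarrow+N_k^\uparrow,\qquad e_k=\|a_k-x^*\|,\qquad E_k=e_k+N_k^\downarrow .$$
Then $\|y_i-x^*\|\le E_k$. Since $\|H_j\|\le\sqrt p$ for $j\ne1$, summing along the tree gives
$$\|u_i-\Phi_i(a_k)\|,\quad\|m_i-\Phi_i(a_k)\|\ \le CN_k.\tag{4}$$

Let $G_i$ be the Jacobian of $\phi_i$ at $x^*$, and let $\Gamma_i=\sum_{j\in\mathcal S_i}G_j$. The modulus of differentiability is
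$$\omega(h)=\max_i\sup_{0<\|d\|\le h}\frac{\|\phi_i(x^*+d)-\phi_i(x^*)-G_id\|}{\|d\|}.$$
It is at most $1$ and tends to $0$ with $h$. Set $\beta_k=\omega(2/k)+\mathbf 1\{E_k>1/k\}+N_k^H$.

Each column of $\hat G_i-G_i$ has norm at most $1$, and at most $3\omega(2/k)$ when $E_k\le1/k$. The projections in step 2 are nonexpansive and fix $\Gamma_i$. Hence both $H_i$ and the matrix sent by node $i$ are within $C\beta_k$ of $\Gamma_i$.

Let $d_i=g_i(x^*)-\Phi_i(x^*)$. Step 3 gives the identity
$$d_i=(m_i-u_i)+\sum_{j\in\mathcal C_i}d_j+\Big[\phi_i(y_i)-\phi_i(x^*)-\Big(H_i-\sum_{j\in\mathcal C_i}H_j\Big)(y_i-x^*)\Big].$$
Since $\Gamma_i-\sum_{j\in\mathcal C_i}\Gamma_j=G_i$, the bracket has norm at most $C\beta_kE_k$. Therefore
$$\|d_i\|\le C\beta_kE_k+N_k^\uparrow.\tag{5}$$

**Large errors are negligible.** By (4) and $\|H_1^{-1}\|\le\kappa$, we have $e_{k+1}\le2\kappa e_k+CN_k$ in Newton sweeps. In the other sweeps,
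$$e_{k+1}\le(1-1/\kappa)e_k+CN_k.\tag{6}$$
The product of these factors over $J$ consecutive sweeps is at most $1/2$.

Start the recursion at $k'=\lfloor2k/3\rfloor$, where the projection ensures $e_{k'}\le2k$. For large $k$ this gives
$$E_k\le\frac1{2k}+W_k,\qquad W_k=C\sum_{j=k'}^kN_j .$$
If $E_k>1/k$, then $W_k>1/(2k)$ and $E_k\le2W_k\le4kW_k^2$. The fourth-moment bound in Lemma 1(b) yields
$$\big|E_k\mathbf 1\{E_k>1/k\}\big|_2\le Ck^3\sigma^2s_{k'}^2=o(s_{k+1}),\tag{7}$$
because $s_k$ is of order $\alpha^{k/J}$. In particular $\mathbb P(E_k>1/k)\to0$, so $|\beta_k|_2\le C\alpha^2$ for large $k$.

**The errors follow the scales.** The variable $E_k$ is determined before step 2, so Lemma 1(b) gives $|N_k^HE_k|_2\le C\alpha^2|E_k|_2$. By (5) and (7), for large $k$,
$$|d_i|_2\le C\alpha^2|E_k|_2+C\sigma s_{k+1},\qquad |E_k|_2\le|e_k|_2+C\sigma s_k .$$
In a Newton sweep, $a_k-H_1^{-1}m_1-x^*=-H_1^{-1}d_1$. Combining this with (6) gives, in every late sweep,
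$$\frac{|e_{k+1}|_2}{s_{k+1}}\le\max\{C\alpha,\,1-1/\kappa\}\frac{|e_k|_2}{s_k}+C\sigma .$$
Take $\alpha$ so small that $C\alpha\le1/2$. Then eventually $|E_k|_2\le C\sigma s_k$ and $|d_i|_2\le C\sigma s_{k+1}$.

In late sweeps, the discrepancy $|u-m|_2$ at the start of a call is therefore at most

- $|E_k|_2+|E_{k-1}|_2\le C\sigma s_{k-1}$ in step 1;
- $C(|\beta_k|_2+|\beta_{k-1}|_2)\le C\alpha^2$ in step 2;
- $|e_k|_2+C|N_k|_2+|d_i^{\rm old}|_2+\sqrt p\,|E_k|_2\le C\sigma s_k$ in step 3.

Choose $\Lambda$ larger than these constants. By Lemma 1(c), every late perturbation has $|\cdot|_2$-norm at most $\sigma\sqrt{v_t}$. All baselines and estimates in sweep $k$ are within $C\sigma s_{k-1}$ of $x^*$.

**Counting rounds.** Among $J$ consecutive sweeps, at most one downward pass and one upward pass have $r/s=\Lambda/\alpha$. Together they contain $M$ calls, and all other calls have $r/s=\Lambda$. These sweeps thus increase $V_t$ by at most $2M\log(1/\alpha)+C$. For small $\alpha$ this is at most $2K\log(1/\alpha)$.

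Consequently $s_{k-1}\le\alpha^{k/J-2}\le\alpha^{-3}e^{-V_t/(2K)}$ during sweep $k$, which proves (1). The thresholds above depend on the instance only through $\omega$ and a bound on $\|x^*\|$.

Finally, choose $M<K<c'<c$ and $v_t=\min\{1,c'/(t+1)\}$. Then $V_t=c'\log t+O(1)$, so $e^{-V_t/(2K)}=o(t^{-1/2})$ and $\varepsilon_t\le c\sigma^2/t$ eventually. ∎

## Appendix D: Proof of Theorem 3

Let $Z_t$ consist of the seed and all messages before round $t$. The likelihood of the messages is a product of factors, each involving only one $f_i$. Thus independent local functions remain independent given $Z_t$. Write $\mathrm{var}_t(X)=\mathbb E\|X-\mathbb E[X|Z_t]\|^2$.

Since $x^*=\frac1n\sum_j\theta_j$, conditional independence gives $\mathbb E\|y_{i,T}-x^*\|^2\ge n^{-2}\sum_{j\ne i}\mathrm{var}_T(\theta_j)$. The vector $\theta$ has differential entropy $-np\log2$. The Gaussian maximum entropy bound therefore gives $\mathrm{var}_T(\theta)\ge\frac{np}{8\pi e}e^{-2I(\theta;Z_T)/(np)}$. For any quantizer, it follows that
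$$\mathbb E\|\mathbf y_T-\mathbf x^*\|^2\ge\frac p{140}e^{-2I(\theta;Z_T)/(np)}.\tag{8}$$
The same bound holds for $\mathbf x_T$.

Conditional independence also gives
$$\varepsilon_t\ge\frac1n\sum_{i<j}\mathbb E\|x_{i,t}-x_{j,t}\|^2\ge\frac{n-1}n\,\mathrm{var}_t(\mathbf x_t).$$
The information $I(\theta;\mathbf z_t|Z_t)$ is at most the expected divergence of the law of $\mathbf z_t$ given $(\theta,Z_t)$ from any reference law determined by $Z_t$. Use the Gaussian centered at $\mathbb E[\mathbf x_t|Z_t]$ with the noise covariance. Then
$$I(\theta;\mathbf z_t|Z_t)\le\frac p{2\sigma^2}\mathrm{var}_t(\mathbf x_t)\le\frac{np\,\varepsilon_t}{2(n-1)\sigma^2}.$$
The chain rule and (8) prove (2).

Let $S_T=\sum_{t<T}\varepsilon_t$ and $c=(n-1)\sigma^2$. Applying (2) to $\mathbf x_T$ gives
$$e^{S_{T+1}/c}-e^{S_T/c}\ge e^{S_T/c}\varepsilon_T/c\ge p/(140c).$$
Hence $S_T\ge c\log(1+pT/(140c))$, which implies the last claim. ∎

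## Appendix E: Proof of Theorem 5

Constants may now depend on $n$ and $p$. We average over priors under which the $f_i$ are independent and $x^*\in[\frac14,\frac34]^p$.

Let $c_t$ be the projection of $\mathbb E[x_{1,t}|Z_t]$ onto this cube. It is a function of the transcript, and we set it to the center of the cube on impossible transcripts. Conditional independence gives $\mathrm{var}_t(x_{1,t})\le\mathbb E\|x_{1,t}-x_{2,t}\|^2\le2\varepsilon_t$. Thus $|c_t-x^*|_2\le3\sqrt{\varepsilon_t}$, and
$$\sum_i\mathbb E\|x_{i,t}-c_t\|^2\le20n\,\varepsilon_t.\tag{9}$$

### Part (ii)

Use the uniform prior on $\mathcal F_0$. Consider a coordinate $x$ of $x_{i,t}$ and the corresponding coordinate $c$ of $c_t$. Take the reference law
$$\nu=(1-\lambda)\,\mathrm{Bernoulli}(c)+\lambda\nu_0,\qquad \nu_0(k)=2^{-|k|}/3\ \ (k\in\mathbb Z),\qquad\lambda=(t+2)^{-2}.$$
If $x\in[0,1]$, the divergence of $Q(x)$ from $\nu$ is at most $2\lambda+\frac{16}3(x-c)^2$. Otherwise $|x-c|\ge\frac14$, and the divergence is at most
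$$\log(3/\lambda)+(|x|+1)\log2\le C(x-c)^2\log(t+2).$$
By (9), $I(\theta;Z_T)\le C+C\sum_{t<T}\varepsilon_t\log(t+2)$. If $\varepsilon_t=o(1/(t\log t))$, this is $o(\log T)$. Then (8) gives $\varepsilon_T\ge T^{-o(1)}$, a contradiction.

### Part (i)

Consider a complete $b$-ary tree of depth $h$ in which each internal vertex points to an independent uniform child. Alice knows the pointers at even depths, and Bob knows those at odd depths. They want to find the leaf reached from the root. The following bound is standard round elimination [18], [19].

**Lemma 3.** *Suppose a randomized protocol has $k<h$ alternating messages of $\ell$ bits, and the first speaker does not own the root. Its transcript determines the leaf with probability at most $1/b+k\sqrt{\ell/b}$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, fix the coins without lowering the success probability. The first message $m$ and the $b$ subtrees are jointly independent of the root pointer $P$. The subtrees are independent of each other. So, given $P$, the message carries on average at most $\ell/b$ bits about subtree $P$.

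By Pinsker's inequality, the law of that subtree given $(m,P)$ is on average within total variation $\sqrt{\ell/b}$ of uniform. Given $(m,P)$, the players' inputs are still independent. Each player can therefore privately sample its pointers outside the subtree given those inside. Fixing a suitable $(m,P)$ yields a protocol for depth $h-1$ with $k-1$ messages, and loses at most $\sqrt{\ell/b}$ in success probability. Its first speaker does not own the new root, so induction applies. ∎

Suppose an algorithm violates (i). For large $T$, set
$$b=\lceil(\log T)^{12}\rceil,\qquad h=\Big\lfloor\frac{\log T}{4\log(8nb)}\Big\rfloor,\qquad\lambda_j=\tfrac14(8nb)^{-j}.$$

**Encoding the pointers.** Give the root the center $o=\frac12$. If a vertex $v$ of depth $j$ has center $o_v$, give its children the centers $o_v+2l\lambda_{j+1}$ for $1\le l\le b$. Associate with $v$ the interval $I_v=[o_v-\lambda_j,o_v+\lambda_j]$. The children's intervals have disjoint interiors and lie in the middle half of $I_v$.

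If $v$ points to $v'$, let $\psi_v$ be the trapezoidal function that vanishes outside $I_v$ and equals $n(o_{v'}-o_v)\le\lambda_j/4$ on its middle half. Its slopes are at most $\frac12$ in magnitude. The sloped parts of different trapezoids do not overlap.

Let $\psi^1$ and $\psi^2$ be the sums of Alice's and Bob's trapezoids, and let $\psi^i=0$ for $i>2$. With $x^{(1)}$ the first coordinate of $x$, define
$$f_i(x)=\tfrac12\big\|x-\tfrac12\mathbf 1\big\|^2-\int_0^{x^{(1)}}\psi^i(u)\,du .$$
This instance lies in $\mathcal F_1$. If $w$ is the correct leaf, the plateau heights telescope to $\psi^1(o_w)+\psi^2(o_w)=n(o_w-\frac12)$. Hence $x^*=(o_w,\frac12,\dots,\frac12)$.

Leaf centers are at least $2\lambda_h\ge T^{-1/4}/2$ apart, so $x_{2,T}$ identifies $w$ with probability $1-o(1)$. Moreover, $h$ is of order $\log T/\log\log T$. By (9) and the assumed rate,
$$W:=\sum_{t<T}\sum_i\|x_{i,t}-c_t\|^2\quad\text{satisfies}\quad\mathbb EW=o(h).$$

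**Simulating the algorithm.** Alice simulates node $1$, Bob simulates the other nodes, and the seed is public. Divide the run into epochs. An epoch starting at $t_0$ ends at the first round $t_1$ in which some node has $\sum_{t=t_0}^{t_1}\|x_{i,t}-c_t\|^2>\frac1{16}$, or at $T$ if that comes first. There are at most $16W+1$ epochs. In the rounds $t_0\le t<t_1$, every decision variable lies in $[0,1]^p$.

Fix the inputs and the transcript before $t_0$. Let the *reference law* continue the transcript by drawing every message independently as $Q(c_t)$. This law can be sampled with public coins. The true law of the messages in rounds $t_0\le t<t_1$ has density $\mathcal L_A\mathcal L_B$ with respect to it. Here each factor is the product of the Bernoulli likelihood ratios of one player's nodes.

Under the reference law, each scalar ratio has conditional mean $1$ and conditional second moment
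$$1+\frac{(x-c)^2}{c(1-c)}\le e^{16(x-c)^2/3}.$$
The event $\{t<t_1\}$ is determined before the messages of round $t$. The squared deviations in these rounds total at most $n/16$. Optional stopping therefore gives
$$\mathbb E_{\rm ref}\,\mathcal L_A=\mathbb E_{\rm ref}\,\mathcal L_B=1,\qquad\mathbb E_{\rm ref}(\mathcal L_A\mathcal L_B)^2\le e^{n/3}.$$

The players publicly draw $h^7$ continuations from the reference law. They then make three exchanges, with Bob speaking first in each.

1. For each continuation, each player reports the first threshold crossing among its nodes. Both then know $t_1$.
2. They accept each continuation independently, with probabilities $\min\{1,\mathcal L_A/h^3\}$ and $\min\{1,\mathcal L_B/h^3\}$, and exchange these decisions. They keep the first continuation accepted by both, up to round $t_1-1$.
3. If $t_1<T$, they draw and exchange the true messages of round $t_1$.

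By the Markov and Cauchy–Schwarz inequalities, truncation at $h^3$ removes at most $e^{n/6}\sqrt{2/h^3}$ of the true mass. For large $T$, each continuation is thus accepted with probability at least $1/(2h^6)$, and all are rejected with probability at most $e^{-h/2}$. One epoch is therefore simulated within total variation $O(h^{-3/2})$, for every input and history.

The players give up if more than $h/10$ epochs are needed, or if a message entry exceeds $T$ in magnitude. Under the true law, either event forces $W\ge h/200$ and so has probability $o(1)$. The total simulation error is $O(h^{-1/2})$. At the end, Bob announces the leaf identified by $x_{2,T}$.

This protocol succeeds with probability $1-o(1)$. It has fewer than $h$ messages, each of at most $(\log T)^9$ bits. Lemma 3 bounds its success probability by $1/b+h(\log T)^{-3/2}=o(1)$, a contradiction. ∎
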